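# Sharp Worst-Case Error Exponents for Latest-Packet Sensor Fusion over Lossy Channels with Collective Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ding, Li and Shi fuse the latest received estimates of local Kalman filters, each run on one sensor's observable subspace, and show that the error is bounded. We determine how large it can be when the centralized Kalman filter has mean-square error at most $T$. We assume normalized noises, sensor gains at most one, their stability condition on the arrival rates, and $\|A^{-t}\|=O(t^{r-1})$, which excludes strictly stable modes. The fused error is then $O(T^{2r+1})$. This order is attained with two sensors. No other linear encoding with the same packet sizes improves it, whatever rule fuses the latest packets. For orthogonal $A$ of bounded dimension an improvement is possible: local Kalman filters have worst-case order $T^3$, while the best such scheme has order $T^2$.

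**Key words:** Sensor fusion, Kalman decomposition, lossy channel, collective observability, performance limits.

## 1 Introduction

In a large sensor network, each sensor usually observes only part of the process and reports over an unreliable link. A natural design lets it estimate that part and transmit the result. The packets are short, and each one replaces its predecessors. This paper asks how much accuracy the design gives up.

Linear fusion of correlated local Kalman estimates was developed by Bar-Shalom and Campo (1986) and Sun and Deng (2004). It is known to be less accurate than centralized filtering. Chen et al. (2003) evaluated the gap for standard tracking models and found that it grows with the number of sensors.

Over perfect channels the gap can be removed. The centralized estimate is a sum of local filter outputs, each with the dimension of the full state (Speyer, 1979; Marelli et al., 2020; Yan et al., 2021). Over lossy channels, Chiuso and Schenato (2011) showed that packets of bounded size cannot exactly reproduce the estimate available with unlimited packets. They also bounded the errors of two strategies for identical sensors.

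When only the network as a whole is observable, bounded errors were established by Battistelli and Chisci (2014) and He et al. (2018). The closest work to ours is Wu et al. (2020). They use Kalman decomposition to shorten each packet to the dimension of the sensor's observable subspace, optimize the unbiased fusion weights, and prove stability under packet loss. To our knowledge, these works do not give the worst-case order of the fused error in terms of the centralized error.

There are three difficulties in finding this order:

1. The observable subspaces may be **almost linearly dependent**, so a bound based on fixed weights is not uniform over systems.
2. Large local errors may **cancel** in the fusion, so they do not by themselves give a lower bound.
3. A limit on the architecture must cover **all linear encoders**, including those designed with knowledge of the whole network.

Let $T$ bound the centralized error. Under Assumptions 1 and 2 below, and for estimators that use only the latest packet from each sensor, our contributions are these:

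1. The scheme of Wu et al. has error $O(T^{2r+1})$ (**Theorem 1**).
2. The exponent **cannot be improved** by any linear encoders with the same packet sizes (**Theorem 2**). Three states and two sensors already force an error of order $T^3$, and $2r+1$ states force order $T^{2r+1}$.
3. For orthogonal dynamics the scheme **can be improved**, and we find by how much. Its worst-case order is still $T^3$ (**Theorem 3**). A common prefilter lowers this to $T^2$ in bounded dimension (**Theorem 4**), which is optimal by Theorem 2.

Section 2 sets up the problem and Section 3 states the results. Section 4 explains the smallest example, and Section 5 concludes. The theorems are proved in the appendices.

**Notations.** A prime denotes transposition, and $\rho(A)$ is the spectral radius. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. Symmetric matrices are compared in the semidefinite order.

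## 2 Preliminaries

### 2.1 Process and sensor models

Consider

$$x_{k+1}=Ax_k+w_k,\qquad y_k^{(i)}=C_ix_k+v_k^{(i)},\qquad i=1,\dots,N,\tag{1}$$

with $x_k\in\mathbb R^n$. For $k\ge0$ the noises are independent standard Gaussian vectors. Positive definite noise covariances can be brought to this form by a change of coordinates, and we measure errors in those coordinates.

The process starts from rest: $x_0=0$, and all signals vanish for $k<0$. Thus (1) holds for every integer $k$. Let $C$ stack the matrices $C_i$.

**Assumption 1.** The pair $(A,C)$ is observable, $\|C_i\|\le1$ for all $i$, and $A$ is invertible. For an integer $r\ge1$ and a constant $M\ge1$,

$$\|A^{-t}\|\le M(1+t)^{r-1},\qquad t\ge0.$$

Every $A$ without eigenvalues in the open unit disc satisfies the last condition for some $M$. One may take $r$ to be the size of its largest Jordan block on the unit circle, or $r=1$ if there is none. Orthogonal matrices have $r=M=1$.

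Let the columns of $V_i\in\mathbb R^{n\times n_i}$ be an orthonormal basis of the observable subspace of sensor $i$, the row space of its observability matrix. By the Cayley–Hamilton theorem,

$$C_iA^t=C_iA^tV_iV_i'\qquad\text{for all }t\in\mathbb Z.\tag{2}$$

### 2.2 Communication over independent lossy channels

At each time $k\in\mathbb Z$, the packet of sensor $i$ arrives with probability $\lambda_i\in(0,1]$, independently of everything else. Packets at negative times are zero. At the current time $k$, let $\tau_i\ge0$ be the age of the latest packet received from sensor $i$. Put $\tau=\max_i\tau_i$ and $\lambda=\min_i\lambda_i$. We keep the stability condition of Wu et al.

**Assumption 2.** $(1-\lambda)\rho(A)^2<1$.

Since $\mathbb P(\tau\ge t)\le N(1-\lambda)^t$, this gives

$$\nu:=\mathbb E\big[(1+\tau)^{2r-1}\|A^\tau\|^2\big]<\infty.$$

### 2.3 Sensor fusion at the remote state estimator

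**Definition 1.** In a *latest-packet scheme* with sizes $d_1,\dots,d_N$, sensor $i$ sends a vector $z_k^{(i)}\in\mathbb R^{d_i}$ that is linear in its own measurements up to time $k$. The coefficients may depend on $k$, the whole model and the arrival history. The estimate $\hat x_k$ is any measurable function of $k$, the arrival history and the packets $z^{(i)}_{k-\tau_i}$. The error of the scheme is

$$J=\limsup_{k\to\infty}\mathbb E|x_k-\hat x_k|^2.$$

The scheme of Wu et al. has $d_i=n_i$. Sensor $i$ sends its Kalman estimate of $V_i'x_k$. The remote estimator extrapolates the latest one to

$$\hat\chi_k^{(i)}=\mathbb E\big[V_i'x_k\mid y_t^{(i)},\ t\le k-\tau_i\big]$$

and forms

$$\hat x_k=\sum_iW_iV_i\hat\chi_k^{(i)},\qquad\text{where}\quad\sum_iW_iV_iV_i'=I.\tag{3}$$

The weights minimize the mean-square error given the ages. We write $J_{\rm KF}$ for the resulting error.

**Remark 1.** We always mean the minimum computed from the exact error covariances. The cross-covariance formula in Wu et al. uses the equal-time steady-state value even when $\tau_i\ne\tau_j$, and we do not rely on it. Our lower bounds hold for every choice of weights.

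### 2.4 The centralized error and a discounted Gramian

With perfect channels, the steady-state prediction covariance $\Pi$ of the centralized Kalman filter satisfies

$$\Pi=A(\Pi^{-1}+C'C)^{-1}A'+I.$$

Throughout, $T\ge2$ is a number with $\operatorname{tr}\Pi\le T$, and $\beta=1-1/T$. Since $\Pi\ge I$, we have $T\ge n$. From $(1+t)^j\le j!\binom{t+j}{j}$ we get

$$\sum_{t\ge0}\beta^t(1+t)^j\le j!\,T^{j+1}.\tag{4}$$

Our upper bounds use the classical least-squares estimator with exponential forgetting. The next lemma shows that the forgetting factor $\beta$ retains enough information.

**Lemma 1.** Under Assumption 1,

$$G:=\sum_{t\ge1}\beta^t(CA^{-t})'CA^{-t}\ \ge\ \Pi^{-1}.$$

**Proof.** Since $\Pi\le TI$, we have $A(\Pi^{-1}+C'C)^{-1}A'=\Pi-I\le\beta\Pi$. Inversion gives

$$\Pi^{-1}\le\beta(A^{-1})'(\Pi^{-1}+C'C)A^{-1}.$$

Iterate this inequality. The remainder $\beta^t(A^{-t})'\Pi^{-1}A^{-t}$ tends to zero by Assumption 1. ∎

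For integers $t_1,\dots,t_N\ge0$, define $t_*=\max_it_i$ and

$$\Gamma_i=\sum_{t>t_i}\beta^t(C_iA^{-t})'C_iA^{-t},\qquad\Gamma=\sum_i\Gamma_i.\tag{5}$$

**Lemma 2.** Under Assumption 1, $\Gamma>0$. Let $\eta_t^{(i)}$ be arbitrarily correlated random vectors with $\mathbb E[\eta_t^{(i)}\eta_t^{(i)\prime}]\le\kappa_tI$, where $\kappa_t$ grows at most polynomially. Then the vectors

$$\varepsilon_i=\Gamma^{-1}\sum_{t>t_i}\beta^t(C_iA^{-t})'\eta_t^{(i)}$$

satisfy

$$\Big(\sum_i\|\varepsilon_i\|_{L^2}\Big)^2\le T\|A^{t_*}\|^2\sum_i\sum_{t>t_i}\beta^{t-t_*}\kappa_t.$$

**Proof.** Keeping only the terms with $t>t_*$ gives $\Gamma\ge\beta^{t_*}(A^{-t_*})'GA^{-t_*}$. By Lemma 1, $\Gamma>0$ and $\operatorname{tr}\Gamma^{-1}\le\beta^{-t_*}\|A^{t_*}\|^2T$. The triangle and Cauchy–Schwarz inequalities give

$$\sum_i\|\varepsilon_i\|_{L^2}\le\sum_i\sum_{t>t_i}\beta^t\sqrt{\kappa_t}\,\|\Gamma^{-1}(C_iA^{-t})'\|_F\le\Big(\sum_i\sum_{t>t_i}\beta^t\kappa_t\Big)^{1/2}\big(\operatorname{tr}\Gamma^{-1}\big)^{1/2}.\qquad∎$$

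### 2.5 Problem formulation

**Problem 1.** Find the worst-case order of $J_{\rm KF}$ as $T\to\infty$. Determine how far it can be lowered by a latest-packet scheme with the same sizes $d_i=n_i$.

**Remark 2.** If strictly stable modes are allowed, no function of $T$ bounds $J_{\rm KF}$. Take $A=\frac12I_2$, $C_1=[1\ \ 0]$ and $C_2=[\cos\epsilon\ \ \sin\epsilon]$, so that $\operatorname{tr}\Pi\le8/3$. The constraint in (3) forces the second coordinate of $\hat x_k$ to be $(\hat\chi_k^{(2)}-\hat\chi_k^{(1)}\cos\epsilon)/\sin\epsilon$. The local Kalman gain is at least $1/2$. Hence the noise $v_k^{(2)}$ alone gives $J_{\rm KF}\ge\lambda_2/(4\sin^2\epsilon)$.

## 3 Main results

### 3.1 Error of optimal unbiased fusion

**Theorem 1.** Under Assumptions 1 and 2,

$$J_{\rm KF}\le(2r-1)!\,M^2N\nu\,T^{2r+1}.$$

In particular, $J_{\rm KF}\le N(1+\mathbb E\tau)T^3$ when $A$ is orthogonal.

The proof is in Appendix A. The bound does not involve the angles between the observable subspaces.

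### 3.2 A lower bound for all linear encoders

**Theorem 2.** Fix integers $r,d\ge1$ and arrival rates $\lambda_1,\lambda_2\in(0,1]$. There is $c=c(r,d)>0$ with the following property. For every sufficiently large $T$ there are two systems, each with

$$N=2,\qquad n=r+d+1,\qquad n_1=r,\qquad\operatorname{tr}\Pi\le T.$$

Both satisfy Assumptions 1 and 2, with $M=1$ and with $\nu$ bounded independently of $T$. For every latest-packet scheme with $d_1\le d$ and any $d_2$:

**(a)** The first system has $J\ge cT^{2r+1}$. Its spectral radius is $1+O(1/T)$.

**(b)** The second system has $J\ge cT^{r+1}$. Its eigenvalues lie on the unit circle, and $A$ is orthogonal if $r=1$.

The systems are built in Appendix B, and the proof is in Appendix C.

Taking $d=r=n_1$ in part (a) shows that the exponent in Theorem 1 is optimal among all latest-packet schemes with sizes $n_i$.

**Remark 3.** The theorem includes perfect channels. There, packets of size $n$ reproduce the centralized filter (Marelli et al., 2020), so $J\le T$. By part (a) with $r=1$, limiting one sensor to $n-2$ numbers can raise the error to order $T^3$.

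### 3.3 Dynamics on the unit circle

The system in Theorem 2(a) is slightly unstable. Local Kalman filters suffer the same loss when all eigenvalues lie on the unit circle.

**Theorem 3.** Fix $r\ge1$ and $\lambda_1,\lambda_2\in(0,1]$. There is $c=c(r)>0$ such that, for every sufficiently large $T$, some system with $N=2$, $n=(r+1)^2$ and $\operatorname{tr}\Pi\le T$ has the following properties.

- It satisfies Assumptions 1 and 2, with $M=1$ and with $\nu$ bounded independently of $T$.
- Its eigenvalues lie on the unit circle, and $A$ is orthogonal if $r=1$.
- Every latest-packet scheme in which sensor 1 sends its local Kalman estimate has $J\ge c\lambda_1T^{2r+1}$.

The proof is in Appendix D.

For orthogonal $A$, different local filters do better. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$, and let $\zeta$ be the unit delay. Put $L=2NT^2$ and $\theta=1-1/L$, and define the real, stable, scalar filter

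$$H(\zeta)=1-\prod_{j=1}^n\frac{1-\mu_j\zeta}{1-\theta\mu_j\zeta}.\tag{6}$$

The product is a standard notch filter (see Nehorai, 1985). Thus $H$ passes the modes of $A$ and little else. Every sensor applies the same $H$, obtaining $\tilde y^{(i)}=Hy^{(i)}$, and sends

$$z_k^{(i)}=V_i'\sum_{t\ge1}(\beta A)^tC_i'\tilde y_{k-t}^{(i)}\in\mathbb R^{n_i}.\tag{7}$$

With $\Gamma$ given by (5) for $t_i=\tau_i$, the remote estimator computes

$$\hat x_k=\Gamma^{-1}\sum_i(\beta A)^{\tau_i}V_iz_{k-\tau_i}^{(i)}.\tag{8}$$

**Theorem 4.** Let Assumption 1 hold with $A$ orthogonal, and let $T\ge2/\lambda$. Then the scheme (6)–(8) has sizes $d_i=n_i$ and error

$$J\le16\,nN\,T^2.$$

The proof is in Appendix E.

Table 1 collects the results. The worst case is taken with fixed arrival rates and with fixed bounds on $n,N,M,\nu$ that are large enough to admit the examples.

| Dynamics | Scheme (3) | Best latest-packet scheme with $d_i=n_i$ |
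|---|---|---|
| All systems under Assumptions 1 and 2 | $\Theta(T^{2r+1})$ | $\Theta(T^{2r+1})$ |
| Orthogonal $A$ | $\Theta(T^3)$ | $\Theta(T^2)$ |
| Eigenvalues on the unit circle, $r\ge2$ | $\Theta(T^{2r+1})$ | between $T^{r+1}$ and $T^{2r+1}$ |

*Table 1. Worst-case error when $\operatorname{tr}\Pi\le T$.*

## 4 Example

This section interprets the case $r=d=1$ of Theorem 2. The discussion is informal and is not used in the proofs.

Let $B$ be the planar rotation by $\pi/m$, let $\alpha\in\{1,e^{1/m}\}$, and take

$$A=\begin{bmatrix}1&0\\0&\alpha B\end{bmatrix},\qquad C_1=[1\ \ 0\ \ 0],\qquad C_2=\tfrac12[1\ \ m^{-1}\ \ 0].$$

Sensor 2 sees a weak, slow oscillation on top of a random walk. Sensor 1 sees only the walk. It acts as the reference input in noise cancelling (Widrow et al., 1975).

Averaging a mode of gain $\epsilon$ over $\ell$ steps leaves an error of order $1/(\epsilon^2\ell)+\ell$. With both sensors the walk can be subtracted. The gain is then of order $1/m$, and $\ell=m$ gives an error of order $m$.

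Sensor 2 alone must remove the walk by differencing, which lowers the gain to order $m^{-2}$. If $\alpha=1$, the best window is $\ell=m^2$, and the error has order $m^2$. If $\alpha=e^{1/m}$, data much older than $m$ steps are of little use, and the error has order $m^3$.

The oscillator has two coordinates, and cancelling the walk in each needs a different linear function of the history of sensor 1. Kalman decomposition leaves that sensor one number, which can repair only one direction. The message a sensor should send can therefore have larger dimension than the state it observes.

## 5 Conclusion

For normalized systems with bounded sensor gains and no strictly stable modes, and under the stability condition of Wu et al., optimal unbiased fusion of local Kalman estimates has worst-case error of order $T^{2r+1}$. No latest-packet scheme with the same packet sizes has a smaller exponent. For orthogonal dynamics of bounded dimension, the exponent can be lowered from 3 to 2 and no further.

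The best exponent in the last row of Table 1 remains open. The lower bounds do not cover nonlinear encoders or remote estimators that retain older packets.

## Appendix A. Proof of Theorem 1

Fix $k$ and condition on the arrivals. Use (5) with $t_i=\tau$ for every $i$, and set $W_i=\Gamma^{-1}\Gamma_i$. Then $\sum_iW_i=I$, and $W_i=W_iV_iV_i'$ by (2). These weights are therefore feasible in (3). Their error is

$$x_k-\hat x_k=\sum_i\Big(W_ix_k-\mathbb E\big[W_ix_k\mid y_t^{(i)},\ t\le k-\tau_i\big]\Big).\tag{A.1}$$

Running (1) backwards gives

$$\eta_t^{(i)}:=y_{k-t}^{(i)}-C_iA^{-t}x_k=v_{k-t}^{(i)}-C_i\sum_{l=1}^tA^{-l}w_{k-t+l-1}.\tag{A.2}$$

The terms on the right are independent. By Assumption 1, the covariance of $\eta_t^{(i)}$ is at most $\kappa_tI$ with $\kappa_t=M^2(1+t)^{2r-1}$. In the notation of Lemma 2,

$$\Gamma^{-1}\sum_{t>\tau}\beta^t(C_iA^{-t})'y_{k-t}^{(i)}=W_ix_k+\varepsilon_i.$$

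The left side uses only measurements of sensor $i$ taken before time $k-\tau_i$. Conditional expectation minimizes the mean-square error, so the $i$th term of (A.1) has $L^2$ norm at most $\|\varepsilon_i\|_{L^2}$.

Now apply the triangle inequality, Lemma 2, the bound $1+\tau+t\le(1+\tau)(1+t)$, and (4):

$$\begin{aligned}\|x_k-\hat x_k\|_{L^2}^2&\le M^2NT\|A^\tau\|^2\sum_{t\ge1}\beta^t(1+\tau+t)^{2r-1}\\&\le(2r-1)!\,M^2N(1+\tau)^{2r-1}\|A^\tau\|^2\,T^{2r+1}.\end{aligned}$$

The optimal weights do at least as well. Averaging over the arrivals proves the theorem. ∎

## Appendix B. The test systems

### B.1 Construction

Fix $q\ge2$. Let $\Omega$ be a real skew-symmetric $q\times q$ matrix with eigenvalues $2\pi\mathrm ij$, where $j$ runs from $-(q-1)/2$ to $(q-1)/2$ in steps of one.

Let $b$ be a real unit vector whose component along each unit eigenvector of $\Omega$ has modulus $q^{-1/2}$. In the real block form of $\Omega$, take $(\sqrt{2/q},0)$ on each $2\times2$ block, and $q^{-1/2}$ on the zero block if there is one.

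For an integer $m\ge q$, put $B=e^{\Omega/m}$, which is orthogonal. Then

$$\sum_{t=1}^mB^tbb'B^{-t}=\frac mqI.\tag{B.1}$$

Indeed, in the eigenbasis each off-diagonal entry contains a factor $\sum_{t=1}^me^{2\pi\mathrm ilt/m}=0$, where $l$ is an integer with $0<|l|<m$.

Choose $\alpha\in\{1,e^{1/m}\}$, an orthogonal $U\in\mathbb R^{p\times p}$ and a unit vector $a\in\mathbb R^p$. The state consists of $u=(u^1,\dots,u^r)\in\mathbb R^{pr}$ and $s\in\mathbb R^q$. With $u^{r+1}=0$, the system is

$$\begin{aligned}u_{k+1}^j&=Uu_k^j+u_k^{j+1}+w_k^j,&\qquad y_k^{(1)}&=u_k+v_k^{(1)},\\ s_{k+1}&=\alpha Bs_k+w_k^s,& y_k^{(2)}&=\tfrac12\big(a'u_k^1+b's_k/m\big)+v_k^{(2)}.\end{aligned}\tag{B.2}$$

Thus $n=pr+q$ and $n_1=pr$. If $\alpha=1$, all eigenvalues lie on the unit circle. If also $r=1$, then $A$ is orthogonal.

**Lemma 3.** System (B.2) satisfies Assumption 1 with $M=1$, and

$$\operatorname{tr}\Pi\le5pr+45q^2m.$$

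For $m\ge4/\lambda$ it satisfies Assumption 2, and $\nu$ is bounded in terms of $r$ and $\lambda$.

**Proof.** Clearly $\|C_i\|\le1$. Sensor 1 observes $u$ directly, and observability of $s$ then follows from (B.1).

The $u$-block of $A$ is $A_u=I\otimes U+Z\otimes I$, where $Z$ is the nilpotent $r\times r$ shift. For every integer $t\ne0$ we have $A_u^t=\sum_{j<r}\binom tjZ^j\otimes U^{t-j}$. Hence

$$\|A_u^t\|\le\sum_{j<r}\binom{|t|+j-1}{j}=\binom{|t|+r-1}{r-1}\le(1+|t|)^{r-1}.$$

Since $\alpha\ge1$, Assumption 1 holds with $M=1$. Also $\|A^t\|\le\alpha^t(1+t)^{r-1}$ for $t\ge0$. When $m\ge4/\lambda$ we have $(1-\lambda)\alpha^2\le e^{-\lambda/2}$, which gives the last claim.

To bound $\Pi$, it suffices to exhibit predictors for all $k\ge m$. Since $\|A_u\|\le2$, the predictor $A_uy_{k-1}^{(1)}$ of $u_k$ has mean-square error at most $5pr$.

For $s_k$, subtract $a'$ times the first block of $y_t^{(1)}$ from $2y_t^{(2)}$. This gives $\bar y_t=b's_t/m+\bar v_t$, where $\bar v$ is white with variance 5 and independent of the process noise. Put

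$$\hat s_k=q\sum_{t=1}^m(\alpha B)^tb\,\bar y_{k-t}.$$

By (B.1),

$$\hat s_k-s_k=q\sum_{t=1}^m(\alpha B)^tb\,\bar v_{k-t}-\sum_{l=1}^m\Big(\frac qm\sum_{t=l}^mB^tbb'B^{-t}\Big)(\alpha B)^{l-1}w_{k-l}^s.$$

The matrix in large parentheses lies between $0$ and $I$, and $\alpha^m\le e$. So the mean-square error is at most $e^2(5q^2+q)m\le45q^2m$. ∎

From now on take $m=\lfloor T/(50q^2)\rfloor$. Then $\operatorname{tr}\Pi\le T$ for all large $T$.

### B.2 Perturbations hidden from sensor 2

Write $(\nabla f)_t=f_{t+1}-Uf_t$, and let $Y_k=(y_0^{(2)},\dots,y_k^{(2)})$.

**Lemma 4.** Let $f_t\in\mathbb R^p$ and $\sigma_t\in\mathbb R^q$ be deterministic sequences that vanish for $t<r$ and satisfy $a'f_t+b'\sigma_t/m=0$ for all $t$. Define

$$S=\sum_{t=0}^{k-1}\Big[(\nabla^rf)_t'\,w_t^r+(\sigma_{t+1}-\alpha B\sigma_t)'w_t^s\Big].$$

Then $\mathbb E[s_tS]=\sigma_t$ and $\mathbb E[u_t^jS]=(\nabla^{j-1}f)_t$ for $0\le t\le k$ and $1\le j\le r$. Moreover, $S$ is independent of $Y_k$.

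**Proof.** Both sides of the identities vanish at $t=0$. Multiplying (B.2) by $S$ and taking expectations shows that they obey the same recursion. It follows that $\mathbb E[y_t^{(2)}S]=\frac12(a'f_t+b'\sigma_t/m)=0$. The variables are jointly Gaussian, so $S$ and $Y_k$ are independent. ∎

We use such variables through the covariance argument behind the Bayesian Cramér–Rao bound (Van Trees, 1968). Suppose $S$ has mean zero, is independent of some data, and satisfies $\mathbb E[s_kS]=\xi$ with $|\xi|=1$. Any square-integrable function $\hat s$ of the data has $\mathbb E[\xi'(s_k-\hat s)S]=1$. Therefore

$$\mathbb E|\xi'(s_k-\hat s)|^2\ge1/\mathbb ES^2.\tag{B.3}$$

Fix a smooth nondecreasing function $\varphi$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Let $\Delta$ denote the forward difference. For a smooth function $g$,

$$|\Delta^rg(t)|\le\sup_{[t,t+r]}|g^{(r)}|.\tag{B.4}$$

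Below, $K$ denotes constants that depend only on $r$ and $q$.

## Appendix C. Proof of Theorem 2

Use (B.2) with $p=1$, $U=a=1$ and $q=d+1$. Take $\alpha=e^{1/m}$ for part (a) and $\alpha=1$ for part (b). Appendix B.1 gives all the stated properties except the error bounds.

*Step 1: sensor 2 alone is inaccurate in every direction of $s$.* Put $\ell=m^{2r+1}$ in part (a) and $\ell=m^{r+1}$ in part (b). Let $k\ge\ell+r$, and let $\xi\in\mathbb R^q$ be any unit vector. Apply Lemma 4 to

$$\phi_t=\varphi\Big(1+\frac{t-k}{\ell}\Big),\qquad\sigma_t=\phi_t\,\alpha^{t-k}e^{(t-k)\Omega/m}\xi,\qquad f_t=-\frac{b'\sigma_t}{m}.$$

These sequences vanish for $t\le k-\ell$, and $\sigma_k=\xi$.

For $t<k$ we have $|\sigma_{t+1}-\alpha B\sigma_t|\le\phi_{t+1}-\phi_t$. These increments are at most $K/\ell$ and sum to one. So the noise $w^s$ contributes at most $K/\ell$ to $\mathbb ES^2$.

Now regard $t$ as real. Since $\ell\ge m$, each differentiation of $f_t$ contributes a factor of order $1/m$. Here $\nabla=\Delta$, so (B.4) gives $|(\nabla^rf)_t|\le Km^{-r-1}\alpha^{t-k}$. Hence

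$$\mathbb ES^2\le\frac K\ell+Km^{-2r-2}\sum_{j=1}^{\ell+r}\alpha^{-2j}.$$

The sum is at most $m/2$ in part (a) and equals $\ell+r$ in part (b). In both cases $\mathbb ES^2\le K/\ell$. Since $\xi$ was arbitrary, (B.3) yields

$$\operatorname{Cov}(s_k\mid Y_k)\ge(\ell/K)\,I_q.$$

*Step 2: the packet of sensor 1 misses a direction.* Condition on the arrivals, which are independent of the noises. Give the estimator all of $Y_k$, together with the latest packet $z$ from sensor 1. The vectors $s_k$, $Y_k$ and $z$ are jointly Gaussian, and $z$ has at most $d$ entries. Thus

$$\operatorname{Cov}(s_k\mid Y_k,z)=\operatorname{Cov}(s_k\mid Y_k)-R,\qquad\operatorname{rank}R\le d<q.$$

Along a unit vector in the kernel of $R$, the conditional variance is at least $\ell/K$. This holds for every arrival history and all $k\ge\ell+r$, so $J\ge\ell/K$. Since $m=\lfloor T/(50q^2)\rfloor$, both parts follow. ∎

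## Appendix D. Proof of Theorem 3

Use (B.2) with $\alpha=1$, $p=q=r+1$, $U=B$ and $a=b$. Again only the error bound remains to be proved.

*Step 1: a hidden perturbation that leaves $u_k$ unchanged.* Since $q>r$, there is a unit vector $\xi$ with

$$b'B^j\xi=0,\qquad j=0,\dots,r-1.\tag{D.1}$$

Let $k\ge3(m+r)$, $\phi_t=\varphi(t/k)$ and $\psi_t=\varphi((k-t)/m)$. Define $\sigma_t=\phi_tB^{t-k}\xi$ and $f_t=B^{t-k}g_t$, where

$$g_t=-\frac{\phi_t}{m}\Big[\psi_t\xi+(1-\psi_t)B^{k-t}bb'B^{t-k}\xi\Big].$$

Both sequences vanish for $t<r$. Since $|b|=1$, we have $b'f_t=-b'\sigma_t/m$. So Lemma 4 applies.

For $k\le t<k+r$ we have $\psi_t=0$, and (D.1) gives $f_t=0$. Consequently

$$\mathbb E[u_kS]=0,\qquad\mathbb E[s_kS]=\xi.$$

*Step 2: the variance of $S$.* The noise $w^s$ contributes $\sum_t(\phi_{t+1}-\phi_t)^2\le K/k$. For the other term, $(\nabla^rf)_t=B^{t-k+r}\Delta^rg_t$. We apply (B.4) on two ranges.

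- If $t<k-m-r$, then $\psi=1$ on $[t,t+r]$, so $|\Delta^rg_t|\le K/k$.
- If $k-m-r\le t<k$, then $\phi=1$ on $[t,t+r]$. There $mg_t$ is a smooth function of $(k-t)/m$ whose $r$th derivative is bounded by $K$. So $|\Delta^rg_t|\le Km^{-r-1}$.

Summing the squares gives

$$\mathbb ES^2\le K\big(k^{-1}+m^{-2r-1}\big).$$

*Step 3: hiding the perturbation from the Kalman estimate.* The packet of sensor 1 at time $k$ is equivalent to $\hat u_k=\mathbb E[u_k\mid y_t^{(1)},\ t\le k]$. Its prediction covariance satisfies $P^-\ge I$. Its error covariance $P=((P^-)^{-1}+I)^{-1}$ therefore satisfies $I/2\le P\le I$. The Kalman gain equals $P$, so $\mathbb E[\hat u_kv_k^{(1)\prime}]=P$.

Let $h=\mathbb E[\hat u_kS]$. By Step 1, $h=\mathbb E[(\hat u_k-u_k)S]$, and $P\le I$ gives $|h|^2\le\mathbb ES^2$. Define

$$S^*=S-h'P^{-1}v_k^{(1)}.$$

This variable is uncorrelated with both $\hat u_k$ and $Y_k$, so it is independent of the pair. Moreover,

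$$\mathbb E[s_kS^*]=\xi,\qquad\mathbb E(S^*)^2=\mathbb ES^2+|P^{-1}h|^2\le5\,\mathbb ES^2.$$

The event $\tau_1=0$ has probability $\lambda_1$. Given any arrival history in this event, $\hat x_k$ is a function of $\hat u_k$ and $Y_k$. Applying (B.3) to $S^*$ gives

$$\mathbb E|x_k-\hat x_k|^2\ge\frac{\lambda_1}{5K\,(k^{-1}+m^{-2r-1})}.$$

Letting $k\to\infty$ proves the theorem. ∎

## Appendix E. Proof of Theorem 4

Let $D=1-H$ be the product in (6). A tilde denotes a signal filtered by $H$.

*Step 1: the filtered noises are small.* For $|\zeta|=|\mu|=1$,

$$|1-\theta\mu\zeta|^2=(1-\theta)^2+\theta|1-\mu\zeta|^2.$$

So each factor of $D$ has squared modulus at most $1/\theta$ on the unit circle. Since $T\ge n$, we have $L\ge2n$, and hence

$$|D|^2\le\theta^{-n}\le(1-n/L)^{-1}\le1+2n/L\le2.$$

Because $D(0)=1$, the $H_2$ norms satisfy $\|H\|_{H_2}^2=\|D\|_{H_2}^2-1\le2n/L$. Thus every $\tilde w_t$ and $\tilde v_t^{(i)}$ has covariance at most $(2n/L)I$.

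*Step 2: the filtered state is close to the state.* We have

$$x-\tilde x=Dx=\zeta D(\zeta)(I-\zeta A)^{-1}w.$$

In an orthonormal eigenbasis of $A$, this transfer matrix is diagonal with entries $\zeta D(\zeta)/(1-\mu_j\zeta)$. The pole on the unit circle cancels. By Step 1, the $j$th entry has squared modulus at most $2/|1-\theta\mu_j\zeta|^2$. Its squared $H_2$ norm is therefore at most $2/(1-\theta^2)\le2L$. Hence

$$\mathbb E|x_k-\tilde x_k|^2\le2nL=4nNT^2.\tag{E.1}$$

*Step 3: the fusion recovers the filtered state.* The filter $H$ is scalar and time-invariant, so the filtered signals satisfy (1), and hence (A.2). The right side of (A.2) has $t+1$ terms. By Step 1 and the triangle inequality, the vector

$$\tilde\eta_t^{(i)}=\tilde y_{k-t}^{(i)}-C_iA^{-t}\tilde x_k$$

has covariance at most $\kappa_tI$ with $\kappa_t=(2n/L)(1+t)^2$.

Since $A$ is orthogonal, $A^tC_i'=(C_iA^{-t})'$. By (2), the columns of this matrix lie in the range of $V_i$. So (7) and (8) give

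$$\hat x_k=\Gamma^{-1}\sum_i\sum_{t>\tau_i}\beta^t(C_iA^{-t})'\tilde y_{k-t}^{(i)}=\tilde x_k+\sum_i\varepsilon_i,$$

where $\varepsilon_i$ is formed from $\tilde\eta^{(i)}$ as in Lemma 2. Given the arrivals, Lemma 2 and (4) bound the mean square of $\hat x_k-\tilde x_k$ by $4nNT^4\beta^{-\tau}/L$.

For $T\ge2/\lambda$,

$$\mathbb E\beta^{-\tau}\le\sum_i\mathbb E\beta^{-\tau_i}=\sum_i\frac{\lambda_i\beta}{\lambda_i-1/T}\le2N.$$

Therefore

$$\mathbb E|\hat x_k-\tilde x_k|^2\le8nN^2T^4/L=4nNT^2.\tag{E.2}$$

Combining (E.1) and (E.2) by the triangle inequality in $L^2$ gives $J\le16\,nNT^2$. ∎
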